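# Best Possible Sampling Rates for Chance-Constrained Power Dispatch with and without Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the optimal thermal policy in the chance-constrained dispatch model of Römisch and Schultz can be recovered from $n$ independent observations of an $N$-period demand. The plant data are time-independent, the marginal fuel costs are positive, and the demand is $r$-concave with a fixed Slater margin. For $n\ge N\ge N_0$, the minimax root-mean-square error per period has order $(N/n)^{1/4}$ if the system contains a pumped storage plant or a flexible energy contract. For purely thermal systems, the order is $(N/n)^{1/3}$. Empirical solutions attain both rates. With storage, we also construct a fixed log-concave density for which the almost-sure exponent $1/4$ of empirical solutions cannot be raised.

**Key Words.** Chance-constrained stochastic programming, sensitivity analysis, empirical measures, minimax lower bounds, optimal power dispatch.

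## 1. Introduction

Covering a random demand over $N$ periods with prescribed reliability leads to problems of the form

$$\min\{f(y):\ y\in Y,\ q\in Q,\ F_\mu(y+q)\ge p\},\qquad f(y):=\frac1N\sum_{t=1}^N c(y_t).\tag{1}$$

Here, $Y=[\underline y,\bar y]^N$ contains the thermal outputs, and $c$ is a strongly convex fuel cost. The nonempty compact convex set $Q\subset\mathbb R^N$ contains the net outputs available from storage, and $F_\mu$ is the distribution function of the demand.

Römisch and Schultz (Ref. 1) proved that, for $r$-concave $\mu$ and under a Slater condition, the optimal thermal policy is Hölder continuous at $\mu$ with exponent $1/2$ in the Kolmogorov distance. For empirical measures, their results give the almost-sure rate $O((\log\log n/n)^{1/4})$. We ask whether a finer analysis, or a better estimator, can improve the exponent $1/4$.

The closest subsequent work is that of Henrion and Römisch (Refs. 2 and 3). They obtain Hölder estimates for whole solution sets and show by example that $1/2$ is sharp for general perturbations. They also prove Lipschitz stability under additional conditions on the program and the perturbed measures. This leaves our question open, because an unfavorable perturbation in the Kolmogorov distance need not resemble a sampling error. Indeed, smooth nondegenerate estimation problems involving indicator functions typically have the rate $n^{-1/3}$ (Ref. 4). Sample-size bounds for feasibility and optimal values are given in Ref. 5, and Ref. 6 shows that the unspecified constants in exponential estimates can conceal very large sample sizes. Convergence rates for relaxed problems appear in Ref. 7. We know of no matching upper and lower bounds for the solutions of (1) under the hypotheses of Ref. 1.

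We obtain such bounds for the dispatch model of Ref. 1 with time-independent data, positive marginal costs, and a fixed Slater margin. For $n\ge N\ge N_0$, the minimax error has order

$$(N/n)^{1/4}\ \text{ with storage or a flexible contract},\qquad (N/n)^{1/3}\ \text{ with neither}.\tag{2}$$

The constants do not depend on $N$ or $n$, and there are no logarithmic factors. The upper bounds require neither a density nor any curvature of $F_\mu$. Thus, one storage plant is enough to make the estimate of Ref. 1 optimal among all estimators.

Section 2 treats (1). The lower bounds there require conditions on $c$ and $Q$, which we verify for the dispatch model in Section 3.

We now fix the notation. Throughout, $0<p<p_1<1$ and $-\infty<r<0$, and we assume:

**(A)** $\underline y<\bar y$, the function $c(s)-\sigma s^2$ is convex for some $\sigma>0$, and all difference quotients of $c$ lie in $[m_0,m_1]$, where $m_0>0$.

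Let $\mathcal D$ be the set of $r$-concave probability measures $\mu$ on $\mathbb R^N$ such that $F_\mu(z^1)\ge p_1$ for some $z^1\in Y+Q$. The only consequence of $r$-concavity needed for the upper bounds is that $F_\mu^r$ is convex. Log-concave measures are $r$-concave. They include all measures with log-concave densities and are closed under products, affine images, and convolution (Ref. 8).

We write

$$\|y\|^2:=\frac1N\sum_t y_t^2,\qquad \|y\|_1:=\frac1N\sum_t|y_t|,\qquad B(z):=\{\zeta\in\mathbb R^N:\zeta\le z\},$$

and $d_K(\mu,\nu):=\sup|F_\mu-F_\nu|$. The set of $y$-components of the solutions of (1) for a measure $\nu$ is $\psi(\nu)$. For $\mu\in\mathcal D$, it consists of one point $y(\mu)$; see (5). If $\mu_n$ is the empirical measure of $n$ independent observations, we put

$$e_n(\mu):=\sup\{\|y-y(\mu)\|:y\in\psi(\mu_n)\},$$

with $e_n(\mu):=\bar y-\underline y$ if $\psi(\mu_n)=\emptyset$. The minimax error is

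$$\mathcal R(N,n):=\inf_{\hat y}\sup_{\mu\in\mathcal D}\mathbb E\|\hat y-y(\mu)\|,$$

where $\hat y$ ranges over all measurable functions of the observations. The letter $C$ denotes positive constants that depend only on $p,p_1,r$ and the constants in the stated assumptions. They never depend on $N$, $n$, or $\mu$.

## 2. Sensitivity Analysis

We use the following standard inequality. If a family $\mathcal B$ of orthants $B(z)$ has Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$, then

$$\mathbb P\Big(\sup_{B\in\mathcal B}|\mu_n(B)-\mu(B)|>C\sqrt{(V+x)/n}\Big)\le e^{-x},\qquad x>0.\tag{3}$$

It holds for every $\mu$, with an absolute constant, by Theorem 8.3.23 of Ref. 9 and the bounded differences inequality. One may take $V=N$ for all orthants and $V=1$ for a nested family.

Fix $\mu\in\mathcal D$ and a solution $(y^*,q^*)$ of (1). A solution exists because $F:=F_\mu$ is upper semicontinuous. Define

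$$\phi(s):=(p/r)\big((s/p)^r-1\big),\qquad \phi(0):=-\infty,\qquad g:=\phi\circ F.$$

Then $g$ is concave, $\phi$ is increasing, $\phi(p)=0$, and $\phi(s)\le s-p$. On $[p/2,1]$,

$$1/C\le\phi'(s)\le C,\qquad \phi(s)\ge s-p-C(s-p)^2.\tag{4}$$

The Kuhn–Tucker theorem and strong convexity provide $\lambda\ge0$ such that $\lambda g(y^*+q^*)=0$ and

$$D(y,q):=f(y)-f(y^*)-\lambda g(y+q)\ge\sigma\|y-y^*\|^2\tag{5}$$

for all $(y,q)\in Y\times Q$ with $F(y+q)>0$. Hence $y^*$ is unique. Inserting the Slater point gives $\lambda\le C$.

Given another probability measure $\nu$, put $U:=F_\nu-F$ and $\epsilon:=d_K(\mu,\nu)$. Let $\epsilon_S$ be the supremum of $|U|$ on the segment from $y^*+q^*$ to $z^1$. We first record the estimate of Ref. 1 with uniform constants.

**Proposition 2.1.** There is a constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, then $\psi(\nu)\neq\emptyset$ and every $\hat y\in\psi(\nu)$ satisfies

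$$f(\hat y)-f(y^*)\le C\epsilon_S,\qquad \|\hat y-y^*\|^2\le C\epsilon.\tag{6}$$

Consequently, $\mathbb E\,e_n(\mu)\le C(N/n)^{1/4}$.

**Proof.** Move the fraction $\epsilon_S/\phi(p_1)$ of the way from $(y^*,q^*)$ to the Slater point. At the resulting point, $F-p\ge g\ge\epsilon_S$, so the point is feasible for $\nu$. This gives the first inequality. Every point feasible for $\nu$ has $g\ge\phi(p-\epsilon)\ge-C\epsilon$, so (5) gives the second. The last assertion follows from (3) and the boundedness of $e_n$. □

Without storage, this estimate can be improved.

**Theorem 2.1.** Let $Q=\{0\}$. For all $\mu\in\mathcal D$, all $N,n\ge1$, and all $s\ge1$,

$$\mathbb P\big(e_n(\mu)>C(sN/n)^{1/3}\big)\le5e^{-s}.$$

In particular, $\mathbb E\,e_n(\mu)\le C(N/n)^{1/3}$.

The proof needs two lemmas. In both, $Q=\{0\}$, $z^1=(\bar y,\dots,\bar y)$, and $\epsilon\le\epsilon_0$, with $\epsilon_0$ decreased if necessary. For $\hat y\in\psi(\nu)$, set

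$$u:=(\hat y-y^*)_+,\qquad v:=(y^*-\hat y)_+,\qquad \delta:=\|\hat y-y^*\|,$$

$$W:=F(y^*+u)-F(y^*-v),\qquad \omega:=\sup\{|U(z)-U(y^*)|:y^*-v\le z\le y^*+u\}.$$

The first lemma shows that only the local oscillation $\omega$ enters the error through a square root. Its proof compares $\hat y$ and $y^*$ with their componentwise maximum and minimum, a device from lattice programming (Ref. 10).

**Lemma 2.1.** We have

$$\delta^2\le C(\epsilon^2+N\epsilon_S^2+\lambda\omega),\tag{7}$$

$$\lambda W\le C(\delta+\epsilon).\tag{8}$$

**Proof.** Put $A_+:=f(y^*+u)-f(y^*)$ and $A_-:=f(y^*)-f(y^*-v)$. Separability and (6) give $A_+-A_-=f(\hat y)-f(y^*)\le C\epsilon_S$. By (A),

$$m_0\|\hat y-y^*\|_1\le A_++A_-\le2A_-+C\epsilon_S.$$

Also, $\delta^2\le C\|\hat y-y^*\|_1$ and $\delta^2\le N\|\hat y-y^*\|_1^2$. Using the former bound when $\lambda\omega\ge\epsilon_S$ and the latter otherwise, we see that (7) holds whenever

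$$A_-\le C(\epsilon_S+\lambda\omega).\tag{9}$$

Suppose first that $\lambda=0$. We claim that $v=0$. Otherwise, $\hat y_t<y_t^*$ for some $t$. Let $F_t$ be the $t$th marginal distribution function. The convex function $F_t^r$ is finite on $[\hat y_t,\infty)$, because $F(\hat y)\ge p-\epsilon>0$. It is therefore continuous at $y_t^*$. Lowering $y_t^*$ slightly keeps $F$ positive and reduces $f$, contrary to (5). Thus $A_-=0$, and both assertions follow.

Now let $\lambda>0$, so that $F(y^*)=p$. Write

$$a:=F(y^*+u)-p,\qquad b:=p-F(y^*-v),\qquad \Delta:=U(y^*),\qquad \eta:=|\Delta|+\omega\le3\epsilon.$$

Then $W=a+b$. Let $g_+,D_+$ be the values of $g,D$ at $y^*+u$, and let $g_-,D_-$ be their values at $y^*-v$.

The orthants $B(\hat y)$ and $B(y^*)$ lie in $B(y^*+u)$ and intersect in $B(y^*-v)$. Hence

$$a-b\ge F(\hat y)-p\ge-\Delta-\omega\ge-\eta.\tag{10}$$

From (4) and (5),

$$\lambda a\le C\lambda g_+\le CA_+\le C\delta.\tag{11}$$

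Since $W\le2a+\eta$, this proves (8). To prove (7), we use a constant $K\ge2$, chosen below, and require $3K\epsilon_0\le\min\{p/2,1-p\}$.

*Case 1: $W\le K\eta$.* Then $b\le p/2$. By (4) and (5),

$$A_-\le-\lambda g_-\le C\lambda b\le CK\lambda(\epsilon_S+\omega),$$

which gives (9).

*Case 2: $W>K\eta$.* Now $a\ge W/4$. Therefore $g_+\ge W/C$ and $\lambda W\le C\delta$. Put $g_0:=\phi(p-\Delta+\omega)$, so that $|g_0|\le C\eta$. These constants do not depend on $K$, and we choose $K$ so that $|g_0|\le g_+/2$.

By the definition of $\omega$, every $z$ between $y^*-v$ and $y^*+u$ with $g(z)\ge g_0$ is feasible for $\nu$. Moreover, (10) gives $g(\hat y)\ge g_0-C\omega$.

If $b>p/2$, then $\lambda\le C\delta$ and $g_+\ge1/C$. The point $y^*+(|g_0|/g_+)u$ is feasible for $\nu$, by concavity of $g$. Thus

$$\sigma\delta^2\le D(\hat y)\le C\eta A_++C\lambda\eta\le C\epsilon\delta,$$

and (7) follows.

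If $b\le p/2$, then (4) and (10) yield $g_++g_-\ge g(\hat y)-CW^2$. By separability,

$$D_++D_-\le D(\hat y)+C\lambda W^2,\qquad D_\pm\ge0.\tag{12}$$

We choose a comparison point $z$ according to the sign of $g_0$.

- If $g_0\ge0$, take $\theta:=g_0/g_+$ and $z:=y^*+\theta u$.
- If $g_0<0$, then $y^*$ is feasible for $\nu$. Hence $-\lambda g_-\ge A_-\ge A_+\ge\lambda g_+$, so $|g_-|\ge g_+$. Take $\theta:=g_0/g_-$ and $z:=y^*-\theta v$.

In both situations, $0\le\theta\le\min\{1/2,C\eta/W\}$. Concavity of $g$ gives $g(z)\ge g_0$. Convexity of $f$ gives $f(z)-f(y^*)\le\theta D_\pm+\lambda g_0$, with the corresponding sign. Since $f(\hat y)\le f(z)$, (12) implies

$$D(\hat y)\le\theta\big(D(\hat y)+C\lambda W^2\big)+C\lambda\omega.$$

Consequently,

$$\sigma\delta^2\le D(\hat y)\le C(\eta\lambda W+\lambda\omega)\le C(\epsilon\delta+\lambda\omega),$$

which proves (7). □

The second lemma allows us to estimate $\omega$ without losing a logarithm.

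**Lemma 2.2.** Let $\lambda>0$ and $\rho>0$. There is a family $\mathcal T_\rho$, independent of $\nu$, of at most $2\cdot8^N$ Borel sets of $\mu$-measure at most $C\rho/\lambda$, with the following property. If $\delta\le\rho$ and $\epsilon\le\rho$, then some $T_+,T_-\in\mathcal T_\rho$ satisfy

$$B(y^*+u)\setminus B(y^*)\subset T_+\subset\mathbb R^N\setminus B(y^*),$$

$$B(y^*)\setminus B(y^*-v)\subset T_-\subset B(y^*).$$

**Proof.** There are $\binom{3N}{N}\le8^N$ vectors $(k_t)$ of nonnegative integers with $\sum k_t\le2N$. We associate two sets with each.

For the first set, put $u_t':=\min\{k_t\rho,\bar y-y_t^*\}$ and $T_+:=B(y^*+u')\setminus B(y^*)$. As in (11), $\lambda\mu(T_+)\le C\|u'\|_1\le C\rho$. The choice $k_t=\lceil u_t/\rho\rceil$ is admissible because $\|u\|_1\le\rho$, and it gives the required inclusion.

For the second set, we round probabilities instead of coordinates. Let $w:=C\rho/\lambda$ be the upper bound for $W$ supplied by (8), and put $S_t(s):=\{\zeta\in B(y^*):\zeta_t>s\}$. Starting from $T_0:=\emptyset$, define

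$$T_t:=T_{t-1}\cup\bigcup\{S_t(s):\ \mu(S_t(s)\setminus T_{t-1})\le k_tw/N\},\qquad T_-:=T_N.$$

Each union is over a nested family, so $\mu(T_t\setminus T_{t-1})\le k_tw/N$. Hence $\mu(T_-)\le2w$.

Given $v$, choose recursively

$$k_t:=\big\lceil(N/w)\,\mu\big(S_t(y_t^*-v_t)\setminus T_{t-1}\big)\big\rceil.$$

Then $S_t(y_t^*-v_t)\subset T_t$, which gives the required inclusion. The sets measured in this formula are disjoint subsets of $B(y^*)\setminus B(y^*-v)$, whose measure is at most $w$. Thus $\sum k_t\le2N$. □

**Proof of Theorem 2.1.** If $T$ is a Borel set with $\mu(T)\le w$, and $x\ge N$, then with probability at least $1-3e^{-x}$,

$$\sup_z|(\mu_n-\mu)(T\cap B(z))|\le C\big(\sqrt{wx/n}+x/n\big).\tag{13}$$

To see this, let $n_T$ be the number of observations in $T$. Bernstein's inequality bounds $|n_T/n-\mu(T)|$ by the right-hand side, except with probability $2e^{-x}$. Conditionally on $n_T$, inequality (3) for $\mu(\cdot\mid T)$ bounds the remaining deviation by $C\sqrt{n_Tx}/n$, except with probability $e^{-x}$. Together these give (13).

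Put $\tau:=(sN/n)^{1/3}$. Since $e_n$ is bounded, we may assume that $\tau$ is smaller than a suitable constant. Take $\nu=\mu_n$. The orthants along the segment from $y^*$ to $z^1$ are nested. By (3), except with probability $2e^{-s}$,

$$\epsilon^2+N\epsilon_S^2\le C\tau^3,\qquad \epsilon\le\min\{\epsilon_0,\tau\}.$$

If $\lambda=0$, (7) completes the proof.

Otherwise, apply (13) with $x=5jsN$ to all members of $\mathcal T_{2^j\tau}$, for all $j\ge1$. The total exceptional probability is at most

$$\sum_{j\ge1}6\cdot8^Ne^{-5jsN}\le3e^{-s}.$$

Suppose that $2^{j-1}\tau<\delta\le2^j\tau$, and choose $T_\pm$ from Lemma 2.2. For $y^*-v\le z\le y^*+u$,

$$U(z)-U(y^*)=(\mu_n-\mu)(T_+\cap B(z))-(\mu_n-\mu)(T_-\setminus B(z)).$$

Letting $z\to\infty$ in (13) also bounds $|(\mu_n-\mu)(T_-)|$. Hence

$$\lambda\omega\le C\big(\sqrt{2^jj\tau^4}+j\tau^3\big)\le C2^j\tau^2\le C\tau\delta.$$

Now (7) gives $\delta^2\le C(\tau^3+\tau\delta)$, so $\delta\le C\tau$. □

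We turn to lower bounds. They use an interval on which the cost is quadratic:

**(B)** There are $y^\circ$ and $\rho_0,\pi_1,\beta>0$ such that $[y^\circ-\rho_0,y^\circ+\rho_0]\subset(\underline y,\bar y)$ and $c'(y^\circ+s)=\pi_1+\beta s$ for $|s|\le\rho_0$.

The relevant feature of storage is that energy can be moved between equally priced periods at no cost:

**(S)** There are an integer $k\ge1$, a set $I$ of $3k$ periods, $k$ disjoint pairs of periods outside $I$, a number $\pi_2\ge m_1$, and $q^0\in Q$ with two properties.

- **(S1)** The point $q^0$ maximizes $\pi^Tq$ on $Q$ whenever $\pi_t\in[m_0,m_1]$ on $I$ and $\pi_t=\pi_2$ off $I$.
- **(S2)** We have $q^0+u\in Q$ whenever $u$ vanishes off the pairs, has opposite entries on each pair, and satisfies $\max|u_t|\le\rho_0$.

The constants $C$ below do not depend on $k$.

**Theorem 2.2.** Assume (B), and let $n\ge N$.

(a) If $Q=\{0\}$ and $N\ge3$, then $\mathcal R(N,n)\ge C^{-1}(N/n)^{1/3}$.

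(b) If (S) holds, then $\mathcal R(N,n)\ge C^{-1}(k/N)(k/n)^{1/4}$.

Both bounds remain valid when $\mathcal D$ is restricted to measures with infinitely differentiable log-concave densities.

To treat the two cases together, in case (a) put $I:=\{1,\dots,N\}$, $k:=\lfloor N/3\rfloor$, $\pi_2:=0$, and $q^0=u=0$. Let $y^0$ equal $y^\circ$ on $I$ and $\bar y$ elsewhere, and let $z^0:=y^0+q^0$. For $v$ supported on $I$ with $\max|v_t|\le\rho_0$, define prices

$$\pi(v)_t:=\pi_1+\beta v_t\quad(t\in I),\qquad \pi(v)_t:=\pi_2\quad(t\notin I).$$

For $u$ as in (S2), our assumptions imply that

$$(y^0+v,q^0+u)\ \text{ minimizes }\ Nf(y)-\pi(v)^T(y+q)\ \text{ on }Y\times Q.\tag{14}$$

Put $z:=z^0+v+u$. Suppose that $F_\mu(z)=p$ and that a positive multiple of $\pi(v)$ is a supergradient of $\log F_\mu$ at $z$. Then every feasible supply $z'$ has $\pi(v)^T(z'-z)\ge0$, so the point in (14) solves (1).

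We apply this criterion to measures built from two distributions on the line. Write $H^2(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

**Lemma 2.3.** Let $a,\kappa,\rho>0$, with $a\rho\le1$ and $\kappa\rho\le1/4$. For $i=0,1$, put

$$G_i(s):=\exp\Big(as+ia\kappa\big[2\rho^2-\tfrac12(s+2\rho)_+^2\big]\Big)\quad(s\le0),\qquad G_i(s):=1\quad(s>0).$$

These are distribution functions with log-concave densities. The number $a(1-i\kappa\rho)$ is a supergradient of $\log G_i$ at $-i\rho$. Furthermore,

$$G_1(-\rho)\ge e^{-a\rho},\qquad H^2(G_0,G_1)\le96a\kappa^2\rho^3.$$

**Proof.** We have $G_i(0)=1$. On $s<0$, the density is $aG_i(s)(1-i\kappa(s+2\rho)_+)$, a product of positive log-concave functions. The supergradient and the bound on $G_1(-\rho)$ follow from the formula. The density ratio $L=dG_1/dG_0$ satisfies

$$|L(s)-1|\le4a\kappa\rho^2+4\kappa\rho\,\mathbf 1_{\{s>-2\rho\}}.$$

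The interval $(-2\rho,0]$ has $G_0$-probability at most $2a\rho$. Hence

$$H^2\le\int(L-1)^2\,dG_0\le32a^2\kappa^2\rho^4+64a\kappa^2\rho^3\le96a\kappa^2\rho^3.\qquad\square$$

**Proof of Theorem 2.2.** Let $\gamma=1$ in case (a), and let $0<\gamma\le1$ in case (b). Put

$$\ell:=-\log p,\qquad \Lambda:=\frac{k\pi_1\rho_0}{\ell},\qquad a:=\frac{\gamma\pi_1+\pi_2}{\Lambda},\qquad \kappa:=\frac{\beta\gamma^2}{\gamma\pi_1+\pi_2}.$$

Then $ka\le C$ and $\kappa\le C\gamma^2$. Choose a constant $\rho_1\le\rho_0$ such that every $\rho\in(0,\rho_1]$ satisfies $\kappa\rho\le1/4$ and $ka\rho\le\min\{1,-\log p_1\}$.

Form $k$ disjoint groups of three periods from $I$. Each group has two *test periods* and one *reserve period*. In case (b), assign one of the pairs in (S) to each group, so that each test period $t$ has a partner $t'$. For $\iota\in\{0,1\}^k$, give the test periods of group $j$ the types $\iota_j$ and $1-\iota_j$.

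Let $\mu_\iota$ be the law of $z^0+\xi$, where $\xi$ consists of the following independent blocks, and the $V_t$ are standard exponential variables.

- For a test period $t$ of type $i$, draw $\zeta$ from $G_i$ and put $\xi_t:=\gamma\zeta$. In case (b), also put $\xi_{t'}:=\zeta+\rho/2$.
- For a reserve period, put $\xi_t:=d-(\Lambda/\pi_1)V_t$.
- For each remaining period, put $\xi_t:=-(\Lambda/\pi(0)_t)V_t$.

Here $d\in(0,\rho_0]$ is determined by $G_1(-\rho)^ke^{-\ell d/\rho_0}=p$. It exists because $p_1\le G_1(-\rho)^k\le1$. Every $\mu_\iota$ is log-concave.

For a test period of type $i$, set $v_t:=-i\gamma\rho$ and, in case (b), $u_{t'}:=\rho/2-i\rho$. All other entries of $v$ and $u$ are zero. The types within a group are complementary, so $u$ is admissible in (S2). At $z=z^0+v+u$, we have $F_{\mu_\iota}(z)=p$. Raising the output by $d$ in all reserve periods gives probability $G_1(-\rho)^k\ge p_1$. Thus $\mu_\iota\in\mathcal D$.

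We claim that $\pi(v)/\Lambda$ is a supergradient of $\log F_{\mu_\iota}$ at $z$. This is immediate for the exponential blocks. For the test blocks in case (a), it is Lemma 2.3. In case (b), a test block contributes the term

$$\log G_i\big(\min\{h_t/\gamma,\ h_{t'}-\rho/2\}\big)$$

to $\log F_{\mu_\iota}(z^0+h)$. At $h=v+u$, both arguments of the minimum equal $-i\rho$. A minimum is bounded above by every convex combination. Hence every $(b,b')\ge0$ with $\gamma b+b'=a(1-i\kappa\rho)$ is a supergradient. The vector $(\pi_1-i\beta\gamma\rho,\pi_2)/\Lambda$ satisfies this equation, which proves the claim. It follows that $y(\mu_\iota)=y^0+v$.

We finish by Assouad's method (Ref. 11). If $\iota$ and $\iota'$ differ in one entry, Lemma 2.3 gives

$$H^2(\mu_\iota^{\otimes n},\mu_{\iota'}^{\otimes n})\le192\,na\kappa^2\rho^3\le C_1n\gamma^4\rho^3/k.$$

Decrease $\rho_1$ so that $C_1\rho_1^3\le1/4$. Choose

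$$\rho=\rho_1(k/n)^{1/3}\ \text{ in case (a)},\qquad \rho=\rho_1,\quad\gamma=(k/n)^{1/4}\ \text{ in case (b)}.$$

The two sample distributions then have total variation distance at most $1/2$. Their optimal outputs in the first test period of the affected group differ by $\gamma\rho$. Any estimator therefore has expected absolute error at least $\gamma\rho/4$ in that period, averaged over the two measures. Averaging over $\iota$ and summing over the groups gives

$$\max_\iota\mathbb E\|\hat y-y(\mu_\iota)\|\ge\max_\iota\mathbb E\|\hat y-y(\mu_\iota)\|_1\ge k\gamma\rho/(4N).$$

This proves (a) and (b).

For the last assertion, subtract $\eta\Theta$ from the demand, where $\Theta$ is independent and has a smooth log-concave density supported in $[0,1]^N$. Hellinger distances do not increase, and the new distribution functions satisfy

$$F_{\mu_\iota}(z)\le F_\iota^\eta(z)\le F_{\mu_\iota}(z+\eta\mathbf 1).$$

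Thus the Slater margin persists and the optimal value does not increase. By upper semicontinuity, cluster points of solutions as $\eta\downarrow0$ are feasible, hence optimal, for $\mu_\iota$. The finitely many thermal policies therefore converge to $y(\mu_\iota)$. For small $\eta$, the preceding bound holds with an additional factor $1/2$. □

The measures just constructed depend on $n$, and in case (b) some demands are almost perfectly correlated. The almost-sure statement of Ref. 1, however, concerns one fixed measure. Its exponent is also sharp.

**Theorem 2.3.** Assume (B) and (S), and let $\alpha_n>0$ tend to zero. There is $\mu\in\mathcal D$ with a bounded log-concave density such that:

(a) Almost surely,

$$\limsup_{n\to\infty}\frac{\operatorname{dist}(y(\mu),\psi(\mu_n))}{\alpha_nn^{-1/4}}=\infty.$$

(b) For a suitable period $t$, the log-concave probability measures $\mu^\theta(dz)\propto e^{\theta z_t}\mu(dz)$ belong to $\mathcal D$ for small $\theta\ge0$. With $\theta_n=n^{-1/2}$,

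$$\limsup_{n\to\infty}\frac{\|y(\mu^{\theta_n})-y(\mu)\|}{\alpha_n\theta_n^{1/2}}=\infty.$$

**Proof.** Here $N$ is fixed, and order symbols refer to an index $j\to\infty$. Renumber the periods so that $1,2\in I$ and $\{3,4\}$ is one of the pairs. Put $\Lambda:=\pi_1\rho_0/(-\log p)$ and $b:=\pi(0)/\Lambda$. Then $b_1=b_2$ and $b_3=b_4$.

*Step 1: Construction.* Choose $R_1\in(0,\rho_0]$ with $e^{-b_3R_1}>p_1$, and let $R_j:=R_1/j!$. Choose $n_1<n_2<\cdots$ such that

$$\gamma_j:=n_j^{-1/4}\le R_j^3,\qquad \alpha_{n_j}\le R_j/j.$$

Define

$$\Psi(s):=\sup_j\gamma_j(s-R_j)_+,\qquad \Omega:=\{(h_1,h_3):h_3\le R_1,\ h_1\le-\Psi(h_3)\}.$$

The set $\Omega$ is convex, contains the origin, and is closed under decreasing either coordinate. Let $(\xi_1,\xi_3)$ have density proportional to $e^{b_1h_1+b_3h_3}$ on $\Omega$. The negative quadrant then has probability at least $e^{-b_3R_1}>p_1$. With independent standard exponential variables $V_t$, put

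$$\xi_2:=d-V_2/b_2,\qquad \xi_4:=-V_4/b_4,\qquad \xi_t:=-V_t/(2b_t)\quad(t\ge5).$$

Let $\mu$ be the law of $z^0+\xi$, where $d\in(0,\rho_0]$ is chosen so that $F(z^0)=p$. Raising $y_2$ by $d$ gives a probability exceeding $p_1$. Hence $\mu\in\mathcal D$. Its density is bounded and log-concave.

Direct integration gives

$$\log F(z^0+h)=\log p+b^Th-\Gamma(h),\tag{15}$$

where

$$\Gamma(h):=-\log\mathbb P\big((h_1-V_1/b_1,\ h_3-V_3/b_3)\in\Omega\big)+b_2(h_2-d)_++b_4(h_4)_++\sum_{t\ge5}b_t|h_t|.$$

All terms of $\Gamma$ are nonnegative. For $(y,q)\in Y\times Q$ and $h:=y+q-z^0$, define $J$ by

$$N\big(f(y)-f(y^0)\big)=J+\Lambda b^Th=J+\Lambda\Gamma(h)+\Lambda\log\big(F(y+q)/p\big).\tag{16}$$

Then

$$J\ge N\sigma\|y-y^0\|^2+\beta\rho_0\sum_{t\in I}|q_t-q_t^0|.\tag{17}$$

The first term comes from strong convexity. The second comes from (S1), applied with the prices $\pi_1+\beta\rho_0\operatorname{sign}(q_t-q_t^0)$ on $I$. In particular, $y(\mu)=y^0$.

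*Step 2: Localization.* Fix $M>0$. Suppose that $d_K(\mu,\nu)\le M\gamma_j^2$, and let $(\hat y,\hat q)$ solve (1) for $\nu$. Put $\hat h:=\hat y+\hat q-z^0$. We claim that, for all large $j$,

$$|\hat y_1-y_1^0|\le R_j\gamma_j/2\quad\Longrightarrow\quad\max_t|\hat h_t|\le5R_j.\tag{18}$$

By (6), (15), and (16), the quantities $J$, $\Gamma(\hat h)$, and $|b^T\hat h|$ are $O(\gamma_j^2)$. Under the premise of (18), inequality (17) gives $|\hat h_1|\le R_j\gamma_j$ and $\hat h_2=O(\gamma_j)$. The formula for $\Gamma$ gives $(\hat h_4)_+=O(\gamma_j^2)$ and $\hat h_t=O(\gamma_j^2)$ for $t\ge5$. Consequently, $\hat h_3+\hat h_4=O(\gamma_j)$.

Since $\gamma_j=o(R_j)$, it remains to exclude $\hat h_3\ge4R_j$. In that case, the random point in the definition of $\Gamma$ lies outside $\Omega$ whenever $V_1/b_1<R_j\gamma_j$ and $V_3/b_3<R_j$. Indeed, its first coordinate exceeds $-2R_j\gamma_j$, whereas $\Psi$ exceeds $2R_j\gamma_j$ at its second coordinate. Thus $\Gamma(\hat h)\ge R_j^2\gamma_j/C$. This contradicts $\Gamma(\hat h)=O(\gamma_j^2)$, because $\gamma_j\le R_j^3$. The claim follows.

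*Step 3: A comparison policy.* Put $R:=R_{j-1}=jR_j$, so that $\Psi(R)\le R\gamma_j$. For $s=O(\gamma_j^2)$, consider

$$h(s):=(-\Psi(R),\ \Psi(R)+s,\ R,\ -R,\ 0,\dots,0).$$

Produce the first two entries thermally and the next two by (S2). For large $j$, we have $\Gamma(h(s))=0$. By (15) and (B), this policy satisfies

$$F(z^0+h(s))=pe^{b_2s},\qquad N\big(f(y)-f(y^0)\big)=\Lambda b_2s+O(R^2\gamma_j^2).\tag{19}$$

*Step 4: Proof of (b).* Take $t=3$. Since $\xi_3$ has exponential moments near zero, $d_K(\mu^\theta,\mu)\le H(\mu^\theta,\mu)=O(\theta)$. Hence $\mu^\theta\in\mathcal D$ for small $\theta$. Repeating the integration in (15), with $b_3+\theta$ in place of $b_3$, gives

$$\log F_{\mu^\theta}(z^0+h)\le\log p+\chi_\theta+b^Th+\theta h_3,\qquad \chi_\theta=O(\theta),$$

with equality whenever $\Gamma(h)=0$.

Let $\theta=\gamma_j^2$. The comparison policy with $b_2s=-\chi_\theta-\theta R$ is feasible for $\mu^\theta$. By (16) and (19), an optimal policy therefore satisfies

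$$-\chi_\theta-\theta\hat h_3\le b^T\hat h\le-\chi_\theta-\theta R+O(R^2\theta).$$

Thus $\hat h_3\ge R-O(R^2)>5R_j$ for large $j$. By (18),

$$|\hat y_1-y_1^0|>R_j\gamma_j/2\ge(j/2)\,\alpha_{n_j}n_j^{-1/4}.\tag{20}$$

This proves (b).

*Step 5: Proof of (a).* Let $n=n_j$, and put

$$U:=F_{\mu_n}-F,\qquad \Delta:=U(z^0),\qquad \tau:=\sqrt{R/n}.$$

The marginal densities are bounded, so $B(z+5R_j\mathbf 1)\setminus B(z-5R_j\mathbf 1)$ has measure $O(R_j)$. By (13), for any deterministic centers $z$, which may depend on $j$,

$$\sup_{\max|z_t'-z_t|\le5R_j}|U(z')-U(z)|=O_{\mathbb P}\big(\sqrt{R_j/n}\big)=o_{\mathbb P}(\tau).\tag{21}$$

The variable $X:=U(z^0+h(0))-\Delta$ is the average of $n$ independent differences of indicators. Both orthants have measure $p$, so the variance of each summand is the measure of their symmetric difference. Considering the fourth coordinate, we find that it is at least $p(1-e^{-b_4R})\ge16b_0^2R$, for a constant $b_0>0$. Since $nR\to\infty$, Lindeberg's theorem gives

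$$\liminf_j\mathbb P(X\ge2b_0\tau)\ge\mathbb P(\mathcal N(0,1)\ge1/2)>0.3.$$

The remaining estimates hold outside events whose probability tends to zero. Define $s=O_{\mathbb P}(\gamma_j^2)$ by $pe^{b_2s}=p-\Delta-b_0\tau$. On $\{X\ge2b_0\tau\}$, (21) gives

$$F_{\mu_n}(z^0+h(s))=p+X-b_0\tau+o_{\mathbb P}(\tau)\ge p.$$

Since $R^2\gamma_j^2=o(\tau)$, (19) shows that every empirical solution satisfies

$$N\big(f(\hat y)-f(y^0)\big)\le\Lambda\log\big(1-(\Delta+b_0\tau)/p\big)+o_{\mathbb P}(\tau).$$

If a solution had $\max|\hat h_t|\le5R_j$, then its feasibility, (21), and (16) would give

$$N\big(f(\hat y)-f(y^0)\big)\ge\Lambda\log(1-\Delta/p)-o_{\mathbb P}(\tau).$$

The two inequalities are incompatible.

By (3), we can choose $M$ so that $d_K(\mu_n,\mu)\le M\gamma_j^2$ with probability at least $0.99$. For all large $j$, (18) then shows that, with probability at least $1/4$, every empirical solution satisfies (20). This happens infinitely often with probability at least $1/4$. The event in (a) is invariant under finite permutations of the observations, so the Hewitt–Savage zero-one law completes the proof. □

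**Remark 2.1.** Take $\alpha_n=1/\log(n+1)$. Part (b) shows that no Hölder exponent above $1/2$ is valid even along a one-parameter exponential family of log-concave densities. Since $H(\mu^\theta,\mu)=O(\theta)$, Le Cam's two-point argument (Ref. 11) also shows that no estimator attains a rate $n^{-\alpha}$ with $\alpha>1/4$ uniformly over this family. In contrast, for $Q=\{0\}$, Theorem 2.1 and the Borel–Cantelli lemma give $e_n(\mu)=O((\log n/n)^{1/3})$ almost surely for every $\mu\in\mathcal D$.

## 3. Application to Power Dispatch

We consider the model of Section 3 of Ref. 1, with data that do not vary over time.

There are $K\ge1$ thermal units. Unit $i$ produces $x_t^i\in[\underline x_i,\bar x_i]$ at cost $H_i(x_t^i)^2+h_ix_t^i$. We assume that

$$\underline x_i<\bar x_i,\qquad H_i>0,\qquad 2H_i\underline x_i+h_i>0.$$

There are $M\ge0$ pumped storage plants. Plant $j$ generates $s_t^j\in[0,\bar s_j]$ and pumps $w_t^j\in[0,\bar w_j]$, with efficiency $\eta_j\in(0,1]$. Its stock obeys

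$$L_t^j=L_{t-1}^j+\eta_jw_t^j-s_t^j\in[0,\bar L_j],\qquad L_N^j=L_0^j.$$

The capacities $\bar s_j,\bar w_j,\bar L_j$ are positive, and $L_0^j\in[0,\bar L_j]$ is given.

The system may also have a flexible contract. This supplies $z_t\in[\underline z,\bar z]$ at a constant price, subject to $\sum z_t=Nz^\circ$, where $\underline z<z^\circ<\bar z$. Its total cost is fixed. The total supply must cover the demand in all periods simultaneously with probability at least $p$.

To obtain (1), put $y_t:=\sum_ix_t^i$, and let $c(y_t)$ be the least cost of producing this amount. Let $Q$ be the set of attainable vectors $\sum_j(s^j-w^j)+z$, omitting absent terms.

At marginal price $\pi$, unit $i$ produces the projection of $(\pi-h_i)/(2H_i)$ onto its operating interval. Hence $c$ is piecewise quadratic and satisfies (A) and (B), with

$$\sigma=\Big(\sum_i1/H_i\Big)^{-1},\qquad m_0=\min_i(2H_i\underline x_i+h_i),\qquad m_1=\max_i(2H_i\bar x_i+h_i).$$

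Each unit output is nondecreasing in $y_t$. The Euclidean errors in the individual and aggregate thermal policies therefore agree up to a factor $\sqrt K$, and we state the result for the aggregate.

**Theorem 3.1.** Fix a system as above, together with $p,p_1,r$. There are constants $C$ and $N_0$ such that the following holds for all $n\ge N\ge N_0$.

(i) If the system has neither storage nor a contract, then

$$C^{-1}(N/n)^{1/3}\le\mathcal R(N,n)\le\sup_{\mu\in\mathcal D}\mathbb E\,e_n(\mu)\le C(N/n)^{1/3}.$$

(ii) If it has at least one storage plant or a flexible contract, then

$$C^{-1}(N/n)^{1/4}\le\mathcal R(N,n)\le\sup_{\mu\in\mathcal D}\mathbb E\,e_n(\mu)\le C(N/n)^{1/4}.$$

In case (ii), the conclusions of Theorem 2.3 also hold for every $N\ge N_0$.

**Proof.** Part (i) follows from Theorems 2.1 and 2.2(a), with $N_0=3$. The upper bound in (ii) is Proposition 2.1. It remains to verify (S) with $k\ge N/C$ and with $\pi_2,\rho_0$ independent of $N$.

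Let $\Delta_j:=\min\{\eta_j\bar w_j,\bar L_j\}$, which bounds the increase in stock during one period. Choose an integer $T\ge2$ such that $\Delta_j/T\le\bar s_j/2$ for every plant. If there is a contract, require also $(z^\circ-\underline z)/T\le(\bar z-z^\circ)/2$. Put

$$N_0:=4T+3,\qquad k:=\Big\lfloor\frac{N-T}{3(T+1)}\Big\rfloor,\qquad I:=\{T+1,\ 2(T+1),\ \dots,\ 3k(T+1)\}.$$

Then $k\ge\max\{1,N/C\}$. The complement of $I$ consists of runs of at least $T$ consecutive periods, and the interior runs have length exactly $T$. As pairs, take the first two periods of each of the first $k$ interior runs. Put $\pi_2:=m_1/\min_j\eta_j$, or $\pi_2:=m_1$ if $M=0$.

For plant $j$, choose an interval $[l_j,l_j+\Delta_j]\subset[0,\bar L_j]$ containing $L_0^j$. In each period of $I$, pump $\Delta_j/\eta_j$ and do not generate. In each run, do not pump, and generate at a constant rate. Choose this rate so that the stock at the end of the run is $l_j$, or $L_0^j$ for the last run. All rates lie in $[0,\Delta_j/T]$, so this schedule is feasible.

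Let $\pi$ be as in (S1). By the terminal condition, the revenue of any feasible schedule equals

$$\sum_t\big[\pi_t(s_t^j-w_t^j)+\pi_2(\eta_jw_t^j-s_t^j)\big].$$

Off $I$, the summand is $\pi_2(\eta_j-1)w_t^j\le0$. On $I$, it is at most

$$(\pi_2-\pi_t/\eta_j)(\eta_jw_t^j-s_t^j)\le(\pi_2-\pi_t/\eta_j)\Delta_j.$$

Our schedule attains all these bounds, so it maximizes revenue. In each pair it generates $\Delta_j/T$ in both periods. Any amount up to $\Delta_j/T$ can be moved from either period to the other. The generation limits remain satisfied, and the intermediate stock stays between the stocks before and after the pair.

For the contract, take

$$z_t=\underline z\quad(t\in I),\qquad z_t=z^\circ+\frac{3k(z^\circ-\underline z)}{N-3k}\quad(t\notin I).$$

The revenue of any contract schedule is $\pi_2Nz^\circ-\sum_{t\in I}(\pi_2-\pi_t)z_t$, so this choice maximizes it. Since $3k/(N-3k)\le1/T$, the value off $I$ lies in $[z^\circ,(z^\circ+\bar z)/2]$. Transfers of size $\min\{z^\circ-\underline z,(\bar z-z^\circ)/2\}$ within the pairs are therefore feasible.

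Let $q^0$ be the sum of these net outputs. It satisfies (S1). Any one storage plant, or the contract, supplies (S2) after $\rho_0$ is decreased. Theorems 2.2(b) and 2.3 now apply. □

For a small prescribed error $\delta$, the necessary and sufficient number of demand observations is therefore of order $N\delta^{-3}$ in case (i) and $N\delta^{-4}$ in case (ii). The storage plant may be arbitrarily small; its size affects only $C$ and $N_0$.

These are worst-case statements over $\mathcal D$. The distributions in the lower bounds have exponential left tails, and the smooth densities in Theorem 2.2 have no uniform derivative bounds. Faster rates in narrower families, such as those covered by the Lipschitz results of Ref. 3, are not excluded. We have not determined the rate for storage systems with independent demands, or for purely thermal systems whose marginal cost vanishes at minimum load.

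## References

1. RÖMISCH, W., and SCHULTZ, R., *Distribution Sensitivity for Certain Classes of Chance-Constrained Models with Application to Power Dispatch*, Journal of Optimization Theory and Applications, Vol. 71, pp. 569–588, 1991.
2. HENRION, R., and RÖMISCH, W., *Metric Regularity and Quantitative Stability in Stochastic Programs with Probabilistic Constraints*, Mathematical Programming, Vol. 84, pp. 55–88, 1999.
3. HENRION, R., and RÖMISCH, W., *Hölder and Lipschitz Stability of Solution Sets in Programs with Probabilistic Constraints*, Mathematical Programming, Vol. 100, pp. 589–611, 2004.
4. KIM, J., and POLLARD, D., *Cube Root Asymptotics*, Annals of Statistics, Vol. 18, pp. 191–219, 1990.
5. LUEDTKE, J., and AHMED, S., *A Sample Approximation Approach for Optimization with Probabilistic Constraints*, SIAM Journal on Optimization, Vol. 19, pp. 674–699, 2008.
6. HENRION, R., *A Critical Note on Empirical (Sample Average, Monte Carlo) Approximation of Solutions to Chance Constrained Programs*, System Modeling and Optimization, Springer, Berlin, Germany, pp. 25–37, 2013.
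7. TIAN, L., and ROYSET, J. O., *Approximating Rockafellians Mitigate Distributional Perturbations: Discontinuous Integrands and Chance-Constrained Applications*, arXiv:2507.15801, 2025.
8. PRÉKOPA, A., *Stochastic Programming*, Kluwer, Dordrecht, Netherlands, 1995.
9. VERSHYNIN, R., *High-Dimensional Probability*, Cambridge University Press, Cambridge, England, 2018.
10. TOPKIS, D. M., *Minimizing a Submodular Function on a Lattice*, Operations Research, Vol. 26, pp. 305–321, 1978.
11. TSYBAKOV, A. B., *Introduction to Nonparametric Estimation*, Springer, New York, New York, 2009.
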